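\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\ItInfEx}{[\mathbf{ItInfEx}]}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Fg}{Fg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Iterative Learning of Half-Spaces and the Kernel Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An iterative learner keeps no record of past data apart from its current
hypothesis. Such a learner is known to identify the half-spaces of the integer
grid from informant. We ask for which feature maps this survives the kernel
trick, in which the data are first sent to a feature space.

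Our answer has three parts. First, every piecewise linear feature map admits a
computable iterative learner. Second, no polynomial kernel of degree at least
two admits any iterative learner. Third, and mainly, the problem whether a given
polynomial map into $\Z^4$ admits an iterative learner, computable or not, is
$\Sigma^1_1$-complete. There even is a polynomial feature map for which
iterative learners exist, but none of them is hyperarithmetic. Both phenomena
also occur for half-spaces restricted to decidable subsets of $\Z^3$.
\end{abstract}

\maketitle

\section{Introduction}

We study the task of identifying a binary classifier from a stream of labeled
examples. Suppose a learner is told that $3$ is positive and $7$ is negative. It
may conjecture the rule $x\leq 5$. If $12$ then turns out to be positive, no
threshold fits any longer, and it may switch to $x^2-14x+45\geq 0$. The new rule
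is again linear, now in the two \emph{features} $x$ and $x^2$. Reducing a
learning task in this way to learning half-spaces in a feature space is the idea
behind the \emph{kernel trick}.

In Gold's model \cite{Gol67}, the stream is an \emph{informant}, which
eventually labels every point, and the learner has to converge to one correct
hypothesis. A learner that may consult all past data has no difficulty with
feature maps, since it can output the first half-space that fits. An
\emph{iterative} learner \cite{Wie76,LZ96} only has its last hypothesis and the
current datum. It can code data into the hypothesis, but as it has to converge,
it must forget all but finitely many of them. The power of such learners on
informants is investigated in \cite{OSW86,LG02,JLZ07}. Recent work on learners
that remember only their last guess can be found in \cite{KMSV26}.

Khazraei, K\"otzing and Seidel \cite{KKS20} construct an iterative learner for
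the half-spaces of $\Z^d$. One of the reasons they give for studying this class
is that other tasks reduce to it by means of a fixed computable kernel. However,
an informant for such a task only labels the image of the feature map, so their
theorem does not apply to it. This leads to our question.
\begin{quote}
For which feature maps $\phi$ is the class $\CalC_\phi$ of preimages of
half-spaces iteratively learnable from informant?
\end{quote}
To our knowledge it has not been considered before.

In Section~\ref{sec:linear} we show that the kernel trick works for all
piecewise linear feature maps, by which we mean those definable in Presburger
arithmetic. This covers the features computed by any fixed ReLU network with
rational weights. The identity map gives the learnability theorem of
\cite{KKS20}. In Section~\ref{sec:kernels} we show that the trick fails for
every polynomial kernel of degree at least two, in particular in the example
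above. We also determine for which polynomial maps in one variable it works.

One would now hope for a criterion that covers all polynomial maps. For learners
with full memory, Angluin's tell-tale condition \cite{Ang80} decides
learnability from positive data when no computability is required. For indexable
families this is an arithmetical condition, and if it holds, there is an
arithmetical learner. The index sets of the standard criteria for computable
learners lie on the levels $\Sigma^0_3$ to $\Sigma^0_5$ \cite{Ber14}. PAC
learnability, while undecidable, is arithmetical as well \cite{Cal15,Car21}.

Our main result, Theorem~\ref{thm:main}, shows that the kernel trick for
iterative learners is of a different nature. The set of polynomial maps
$\Z^n\to\Z^4$ that admit an iterative learner is $\Sigma^1_1$-complete, already
for a fixed number of variables and a fixed degree. Hence no arithmetical, and
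no hyperarithmetic, criterion exists. Moreover, for some polynomial map there
are iterative learners, but none that is computable from any iteration of the
halting problem along a computable ordinal. All classes involved are indexable
and have VC dimension at most five. The core of the proof is in
Section~\ref{sec:grid}, where we use Farey neighbors to build an arbitrary tree
into a subset of $\Z^3$. Section~\ref{sec:poly} passes to polynomial maps and
proves the matching upper bound. For computable learners we obtain
$\Sigma^0_3$-hardness, but we do not determine the exact complexity. We also
leave open whether the dimensions $3$ and $4$ can be lowered.

Section~\ref{sec:prelim} fixes the notation and provides three general tools.

\section{Iterative Learners and Feature Maps}\label{sec:prelim}

For computability theory we follow \cite{Rog67}. A \emph{domain} is an infinite
decidable set $D\subseteq\Z^n$, a \emph{concept} is a subset of $D$, and a
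\emph{datum} is a pair $(x,\lambda)\in D\times\{0,1\}$. For a concept $L$ we let
\[ \gr(L)=(L\times\{1\})\cup((D\setminus L)\times\{0\}). \]
A set or sequence of data is \emph{consistent} with $L$ if all its data lie in
$\gr(L)$. An \emph{informant} for $L$ is an infinite sequence with range
$\gr(L)$. We write $\rho\sqsubseteq\sigma$ if $\rho$ is an initial segment of
$\sigma$, and $\sigma\tau$ for concatenation. A class $\{L_i\mid i\in\N\}$ is an
\emph{indexable family} if $x\in L_i$ is decidable from $i$ and $x$.

An \emph{iterative learner} $M$ consists of an initial hypothesis
$M(\varnothing)\in\N$ and an update function $h_M$. For a finite sequence
$\sigma$ and a datum $\xi$ we put $M(\sigma\xi)=h_M(M(\sigma),\xi)$. Hypotheses
are interpreted as concepts in a fixed hypothesis space. The learner
\emph{learns} a class $\CalL$ if, on every informant for every $L\in\CalL$, its
hypotheses are eventually equal to one hypothesis for $L$. We call $\CalL$
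\emph{iteratively learnable} if such an $M$ exists, and write $\CalL\in\ItInfEx$
if $h_M$ can be chosen partial computable. Our positive results use indexable
hypothesis spaces. Our negative results hold for all hypothesis spaces, and in
their proofs we assume that $h_M$ is total, extending it by $0$ if necessary.

Most of our learners are \emph{storing learners}. Such a learner maintains a
finite set $S$ of data, initially empty, and either stores a new datum in $S$ or
ignores it. Its hypothesis is an index for a conjecture depending on $S$, padded
with $S$. It converges if and only if $S$ grows only finitely often.

\begin{definition}
A \emph{half-space} is a set $\{y\in\Z^d\mid w\cdot y\geq k\}$ with $w\in\Z^d$
and $k\in\Z$. A \emph{feature map} is a computable function
$\phi\colon D\to\Z^d$, and
\[ \CalC_\phi=\{\phi^{-1}(H)\mid H\subseteq\Z^d\text{ is a half-space}\}. \]
\end{definition}

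The class $\CalC_\phi$ is indexable. We admit the \emph{trivial} half-spaces
$\varnothing$ and $\Z^d$. Every other half-space has exactly one description in
which the coordinates of $w$ are coprime, and we call this $w$ its
\emph{normal}. On the grid, every strict or non-strict linear inequality with
rational coefficients defines a half-space. We will use that for nonzero real
vectors $w,w'$ that are not positive multiples of each other,
\begin{equation}\label{eq:dir}
\text{there is an integer vector $u$ with } w\cdot u>0>w'\cdot u.
\end{equation}
Indeed, $w/|w|-w'/|w'|$ satisfies both inequalities, and we can approximate it
by a rational vector and scale.

\begin{definition}
Two concepts are \emph{twins} if their symmetric difference is finite and
nonempty.
\end{definition}

Twins are the only obstacle to iterative learning. The following is folklore,
and the proof is Gold's identification by enumeration.

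\begin{lemma}\label{lem:enum}
Every indexable family without twins is in $\ItInfEx$.
\end{lemma}
\begin{proof}
Conjecture the first $L_i$ consistent with $S$, and store exactly the data that
contradict the conjecture. The index never decreases and is bounded by an index
of the target, so the learner converges. Its last conjecture agrees with all
data presented afterwards. Thus it differs only finitely from the target and is
equal to it.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $D$ be partitioned into finitely many decidable sets $D_j$. Suppose that for
every infinite $D_j$ an iterative learner $M_j$ learns
$\{L\cap D_j\mid L\in\CalL\}$. Then $\CalL$ is learned by an iterative learner
computable from the $M_j$.
\end{lemma}
\begin{proof}
Store all data on the finite parts and pass every other datum to the learner for
its part. The hypothesis is the tuple of the stored data and the hypotheses of
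the $M_j$, interpreted part by part.
\end{proof}

For lower bounds we keep track of the data that a learner may have forgotten.

\begin{definition}
For an iterative learner $M$ and a finite sequence $\sigma$, the set of
\emph{forgettable} data is
\[ \Fg(\sigma)=\{\xi\mid M(\rho\xi)=M(\rho)\text{ for some }
\rho\sqsubseteq\sigma\}. \]
\end{definition}

This set can only grow when $\sigma$ is extended. The next lemma combines
locking sequences \cite{BB75} with the familiar device of inserting data that
cause no mind change, see \cite{OSW86} and \cite[Section~3]{KKS20}. The freedom
to avoid the set $F$ will be essential in Section~\ref{sec:grid}.

\begin{lemma}\label{lem:hide}
If $M$ learns $\CalL$, then the following hold for every finite sequence
$\sigma$.
\begin{enumerate}[(1)]
\item If $\sigma$ is consistent with $L\in\CalL$ and $F\subseteq\Fg(\sigma)$ is
finite, then there is a finite sequence $\tau$ of data from $\gr(L)\setminus F$
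with $\gr(L)\subseteq\Fg(\sigma\tau)$.
\item If $\sigma$ is consistent with twins $A,B\in\CalL$, then
$(A\triangle B)\times\{0,1\}\not\subseteq\Fg(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ and $F$ be as in (1) and let $I$ be an infinite sequence with range
$\gr(L)\setminus F$. Insert every $\xi\in F\cap\gr(L)$ into $\sigma I$ directly
after some $\rho\sqsubseteq\sigma$ with $M(\rho\xi)=M(\rho)$. This changes no
later hypothesis and yields an informant for $L$. Hence on $\sigma I$ the
learner converges to a hypothesis for $L$.

For (1), let every datum of $\gr(L)\setminus F$ occur infinitely often in $I$,
and let $\tau$ be an initial segment of $I$ after which the hypothesis no longer
changes. For (2), suppose that $F=(A\triangle B)\times\{0,1\}$ is contained in
$\Fg(\sigma)$. As $\gr(A)\setminus F=\gr(B)\setminus F$, the limit on $\sigma I$
is a hypothesis for both $A$ and $B$, which is absurd.
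\end{proof}

\section{Piecewise Linear Feature Maps}\label{sec:linear}

We begin with half-spaces restricted to an orthant. In contrast to the full grid
of dimension at least two, the orthant carries many twins, for instance the
finite sets cut off at its corner. We handle them with Dickson's lemma
\cite{Dic13}, by which every ascending chain of upward closed subsets of $\N^k$
is eventually constant. A related finiteness property of positive half-spaces on
$\N^k$ is exploited for online prediction in \cite[Section~2.4]{BHM21}.

\begin{lemma}\label{lem:orthant}
For $k\geq1$, the class of all intersections of half-spaces with $\N^k$ is in
$\ItInfEx$.
\end{lemma}
\begin{proof}
Let $K_0,K_1,\ldots$ list the \emph{mixed} concepts, those given by a normal
with both a positive and a negative coordinate. We claim that no two of them are
twins. Let $w,w'$ be their normals, and choose $v\in\N^k$ with positive
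coordinates and $w\cdot v=0$. If $w=w'$, the symmetric difference is closed
under adding $v$, hence empty or infinite. Otherwise take $u$ from
\eqref{eq:dir}. For large $m$ put $z=mv+u$ if $w'\cdot v\leq0$, and $z=mv-u$ if
$w'\cdot v>0$. Then $z\in\N^k$, and $w\cdot z$ and $w'\cdot z$ have opposite
signs. So all large multiples of $z$ lie in the symmetric difference.

We define a storing learner. Let $U(S)$ be the upward closure of the positive
points in $S$, and $V(S)$ the complement of the upward closure of the negative
points in $S$. The learner conjectures the first set in the list
$U(S),V(S),K_0,K_1,\ldots$ that is consistent with $S$. It stores $(x,\lambda)$
if this datum contradicts the conjecture, or if $S$ contains no $(x',\lambda)$
with $x'\leq x$ coordinatewise.

Let $L=\{x\in\N^k\mid w\cdot x\geq c\}$ be the target. It is upward closed,
downward closed or mixed. Accordingly $U(S)$, $V(S)$ or $L$ is consistent with
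$S$, so the conjecture is always defined. By Dickson's lemma, $U(S)$ and $V(S)$
reach final values $U$ and $V$. By the second storing rule, $U$ is the upward
closure of $L$, and the complement of $V$ is the upward closure of the
complement of $L$. From then on the learner performs identification by
enumeration on the fixed list $U,V,K_0,K_1,\ldots$, which contains $L$.

It remains to see that no twin of $L$ precedes the first occurrence of $L$. If
$L$ is upward closed, then $U=L$. If not, then $L\neq\varnothing$ and some $w_i$
is negative. Increasing the $i$th coordinate of a point of $L$ shows that
$U\setminus L$ is infinite. Symmetrically, $V=L$ if $L$ is downward closed, and
$L\setminus V$ is infinite if not. If neither $U$ nor $V$ equals $L$, then $L$
is mixed and the claim applies.
\end{proof}

We call a feature map \emph{piecewise linear} if its graph is first-order
definable in $(\Z,+,<)$. For example, the outputs of a ReLU network with
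rational weights on integer inputs have a common denominator, and multiplying by
it gives a piecewise linear feature map.

\begin{theorem}\label{thm:linear}
For every piecewise linear feature map $\phi$ we have $\CalC_\phi\in\ItInfEx$.
\end{theorem}
\begin{proof}
By \cite{GS66} and \cite{ES69,Ito69}, every set definable in $(\Z,+,<)$ is a
finite disjoint union of sets $b+\N v_1+\dots+\N v_k$ with linearly independent
integer vectors $v_i$. (For sets in $\Z^m$ rather than $\N^m$, treat each sign
pattern separately.) We apply this to the graph of $\phi$, which projects
bijectively onto $D$. We obtain a finite partition of $D$ into decidable sets
$D_j$ and affine bijections $\iota_j\colon\N^{k_j}\to D_j$ such that
$\phi\circ\iota_j$ is affine. Under $\iota_j$, every member of $\CalC_\phi$
pulls back to the intersection of a half-space with $\N^{k_j}$. Now
Lemmas~\ref{lem:orthant} and~\ref{lem:parts} apply.
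\end{proof}

\section{Polynomial Kernels}\label{sec:kernels}

Two features of different orders of growth suffice to destroy learnability.

\begin{lemma}\label{lem:growth}
Let $p,q\colon D\to\Z$ be integer linear combinations of the coordinates of
$\phi$. Suppose that $p$ is unbounded and that for every $C$ only finitely many
$x\in D$ satisfy $|q(x)|\leq C(1+|p(x)|)$. Then $\CalC_\phi$ is not iteratively
learnable.
\end{lemma}
\begin{proof}
After changing signs, there are points $x_j$ with $p(x_j)\to+\infty$ and
$q(x_j)/p(x_j)\to+\infty$. Suppose $M$ learns $\CalC_\phi$. By
Lemma~\ref{lem:hide}(1) for the concept $D$, there is a sequence of positive
data after which all positive data are forgettable. Let $m\in\N$ bound $p$ on
its points. By the same lemma it extends to a sequence $\sigma$, consistent with
$L=\{x\mid p(x)\leq m\}$, with $\gr(L)\subseteq\Fg(\sigma)$. Thus both labels of
every $x$ with $p(x)>m$ are forgettable.

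For rational $c\in[m+\frac13,m+\frac23]$ consider
\[ G_c=c-p+\varepsilon_c\,q,\qquad\text{where }
\varepsilon_c=\frac{p(x_j)-c}{q(x_j)}. \]
Fix $j$ so large that $p(x_j)>m$, $q(x_j)>0$ and $|\varepsilon_c\,q(x)|<\frac13$
for all $c$ and all points $x$ in $\sigma$. Then $G_c$ is positive on the
positive points of $\sigma$, negative on the negative ones, and zero at $x_j$.
Since $\varepsilon_c\geq1/(3q(x_j))$, the zeros of all $G_c$ lie in a single
finite subset of $D$. In the $(p,q)$-plane, two different lines $G_c=0$ meet
only in $(p(x_j),q(x_j))$. So for all but finitely many $c$, every zero $x$ of
$G_c$ satisfies $p(x)=p(x_j)>m$. For such $c$, the twins
$\{x\mid G_c(x)\geq0\}$ and $\{x\mid G_c(x)>0\}$ contradict
Lemma~\ref{lem:hide}(2).
\end{proof}

Up to scaling, the features of the \emph{polynomial kernel} $(1+x\cdot x')^k$
are the monomials of degree at most $k$.

\begin{theorem}\label{thm:kernel}
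Let $n\geq1$ and $k\geq2$, and let $\phi$ list the monomials of degree at most
$k$ on $\Z^n$. Then $\CalC_\phi$ is not iteratively learnable.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:growth} with $p=x_1$ and $q=x_1^2+\dots+x_n^2$.
\end{proof}

\begin{theorem}\label{thm:onevar}
Let $\phi\colon\Z\to\Z^d$ be a polynomial map. If its image lies on a line, then
$\CalC_\phi\in\ItInfEx$. Otherwise $\CalC_\phi$ is not iteratively learnable.
\end{theorem}
\begin{proof}
If the image lies on no line, two coordinates of $\phi$ are linearly independent
modulo constants. They have integer combinations $p,q$ with $0<\deg p<\deg q$,
and Lemma~\ref{lem:growth} applies.

Otherwise $\CalC_\phi=\CalC_p$ for one coordinate $p$ of $\phi$. The learner
keeps the first datum $(x_0,\lambda)$. Among the values of $p$ seen with the
label $1-\lambda$, it also keeps the one closest to $p(x_0)$, if any. It
conjectures the label $1-\lambda$ for exactly those points whose value lies at
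or beyond this one, as seen from $p(x_0)$. The distances are positive integers,
so the closest value is eventually found, and then the conjecture is correct.
\end{proof}

\section{Half-Spaces on a Subset of the Three-Dimensional Grid}\label{sec:grid}

A \emph{tree} is a nonempty set $T\subseteq\N^{<\omega}$ closed under initial
segments. A \emph{path} of $T$ is a function $g\colon\N\to\N$ all of whose
finite initial segments lie in $T$. Given a decidable tree $T$, we construct a
decidable set $X_T\subseteq\Z^3$ on which half-spaces are iteratively learnable
exactly if $T$ has a path.

We identify $(\alpha,\beta,\gamma)\in\Z^3$ with the polynomial
$f(\theta)=\alpha\theta^2+\beta\theta+\gamma$. Fractions are always written in
lowest terms. For rational $s=p/q\in[0,1]$ let
\[ A_s=\{f\mid f(s)\geq0\},\qquad B_s=\{f\mid f(s)>0\},\qquad
\Pi_s=\{f\mid f(s)=0\}. \]
The half-spaces $A_s$ and $B_s$ are called \emph{special}. Both have the normal
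$(p^2,pq,q^2)$.

\begin{definition}
A \emph{node} is a rational number in $[0,1)$. It is \emph{odd} or \emph{even}
according to its denominator. For a node $t=p/q\neq0$ there are unique integers
$a,b$ with $pb-aq=1$ and $0<b<q$. We call the node $t^-=a/b<t$ the \emph{parent}
of $t$, call $t$ a \emph{child} of $t^-$, and put
\[ f_t(\theta)=(q\theta-p)(b\theta-a). \]
\end{definition}

So $t^-$ is the left Farey neighbor of $t$, and $f_t$ is negative exactly
between $t^-$ and $t$. We need three classical facts.
\begin{enumerate}[(F1)]
\item The children of $s=a/b$ are the numbers $s+1/(bq)$ with $q>b$ and
$aq\equiv-1\pmod b$, where $q$ is the denominator of the child. They decrease to
$s$. An odd node has infinitely many odd and infinitely many even children.
\item A node and its parent are never both even, since $pb-aq=1$.
\item For rational $s=i/j$ only finitely many $t$ satisfy $t^-<s<t$, since then
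$j=b(pj-iq)+q(ib-aj)>q$.
\end{enumerate}

We name odd nodes by sequences $u\in\N^{<\omega}$. Let $t_\varnothing=0$, and
let $t_{u0}>t_{u1}>\dots$ be the odd children of $t_u$. By following parents
down to $0$, one can decide whether a node is of the form $t_u$ and find $u$. As
is common in descriptive set theory, we let $T$ enter through the sequences that
dominate its members.

\begin{definition}
A sequence $u$ is \emph{blocked} if there is no $v\in T$ of the same length with
$v\leq u$ coordinatewise. A node is \emph{critical} if it is an even child of
$t_u$ for some blocked $u$. Let
\begin{align*}
W&=\{f\in\Z^3\mid\text{no node is a root of }f\},\\
Y&=\{f_t\mid t\neq0\text{ is a node and }t^-\text{ is odd}\},\\
X_T&=W\cup Y\cup\{mf_t\mid m\geq2,\ t\text{ is even and not critical}\}.
\end{align*}
\end{definition}

The set $X_T$ is decidable, uniformly in $T$. We now state the main result of
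this section. The basic case is that $\phi$ is the inclusion of $X_T$ into
$\Z^3$.

\begin{theorem}\label{thm:grid}
Let $T$ be a decidable tree, and let $\phi$ be a feature map with image $X_T$
such that $\phi^{-1}(f)$ is finite for every $f\in Y$.
\begin{enumerate}[(1)]
\item If an iterative learner $M$ learns $\CalC_\phi$, then $T$ has a path
computable from the double jump of $h_M$.
\item If $g$ is a path of $T$, then $\CalC_\phi$ is learned by an iterative
learner computable from $g$.
\end{enumerate}
\end{theorem}

The idea is the following. Once a learner has settled on $B_s$, the negative
label of $f_c$ is forgettable for every child $c$ of $s$. It can therefore be
made to settle on $B_c$ without seeing this label. But this label is what would
have excluded the children of $c$, so the procedure can be repeated one level
further down. On each level the learner can exclude finitely many children, and
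it must do this so that no blocked sequence is ever reached.

For the rest of the section we fix $T$ and $\phi$. In connection with data, a
half-space $H$ stands for the concept $\phi^{-1}(H)$. We first determine the
twins.

\begin{lemma}\label{lem:planes}
Let $s$ be a node. If $s$ is odd, every element of $X_T\cap\Pi_s$ is $f_s$ or a
positive multiple of $f_c$ for a child $c$ of $s$. If $s$ is critical, then
$X_T\cap\Pi_s=\{f_s\}$. If $s$ is not critical, then $X_T\cap\Pi_s$ is infinite.
\end{lemma}
\begin{proof}
The set $W$ does not meet $\Pi_s$, and $f_t(s)=0$ holds exactly if $t=s$ or $t$
is a child of $s$. For odd $s$ this gives the first claim, and the infinitely
many $f_c$ all lie in $Y$. For even $s$, by (F2) we have $f_s\in Y$, while no
multiple of $f_c$ for a child $c$ lies in $X_T$. The higher multiples of $f_s$
lie in $X_T$ exactly if $s$ is not critical.
\end{proof}

\begin{lemma}\label{lem:W}
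The set $W$ has infinitely many points in
\begin{enumerate}[(1)]
\item every subset of $\Z^3$ that contains arbitrarily large cubes, and
\item every plane $\Pi=\{f\in\Z^3\mid w\cdot f=k\}$, with $w$ a normal and
$k\in\Z$, that is not $\Pi_s$ for a node $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A quadratic polynomial with three odd coefficients has no rational root.

(2) If $w=\pm(1,0,0)$, then $\Pi$ contains $\alpha\theta^2+\gamma$ for a fixed
$\alpha$ and all $\gamma>|\alpha|$, and these lie in $W$. Otherwise there are
$f^{(1)},f^{(2)}\in\Pi$ whose coefficients $\alpha_1,\alpha_2$ of $\theta^2$ are
distinct and nonzero. Choose an integer polynomial $\ell\neq0$ of degree at most
one with $w\cdot\ell=0$. Suppose $\Pi\cap W$ is finite. Then for all large $m$
some node is a root of $f^{(i)}+m\ell$. Its denominator divides $\alpha_i$,
which leaves finitely many nodes. So one node $s_i$ serves for two values of
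$m$, and $\ell(s_i)=f^{(i)}(s_i)=0$. As $\ell$ has at most one root, $s_1=s_2$.
The affinely independent points $f^{(1)},f^{(2)},f^{(1)}+\ell$ of $\Pi$ thus lie
in $\Pi_{s_1}$, and $\Pi=\Pi_{s_1}$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $H\subseteq\Z^3$ be a half-space.
\begin{enumerate}[(1)]
\item Let $H'\neq H$ be a half-space such that both contain the constant
polynomial $1$ and $(H\triangle H')\cap X_T$ is finite. Then
$\{H,H'\}=\{A_t,B_t\}$ for a critical node $t$.
\item Let $\theta\in[0,1]$ be real. Suppose that, with finitely many exceptions,
$f(\theta)\geq0$ for all $f\in W\cap H$ and $f(\theta)\leq0$ for all
$f\in W\setminus H$. Then $H$ is special.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If one of the half-spaces is trivial or their normals differ, then
$H\triangle H'$ contains arbitrarily large cubes, in the second case by
\eqref{eq:dir}. So by Lemma~\ref{lem:W}(1) they have a common normal $w$ and
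thresholds $k<k'$. Their difference is the union of the planes $w\cdot f=j$ with
$k\leq j<k'$. By Lemma~\ref{lem:W}(2) each of these is $\Pi_t$ for a node $t$
and hence contains $0$. Thus $k=0$, $k'=1$ and $w=\pm(p^2,pq,q^2)$ for $t=p/q$.
The sign is positive because both half-spaces contain $1$. By
Lemma~\ref{lem:planes}, $t$ is critical.

(2) If $H$ is trivial, or its normal is not a positive multiple of
$(\theta^2,\theta,1)$, then the polynomials violating the sign conditions
include arbitrarily large cubes. So by Lemma~\ref{lem:W}(1), $\theta=p/q$ is
rational and $H=\{f\mid q^2f(\theta)\geq k\}$ for an integer $k$. If $k\geq2$,
the conditions fail on the whole plane $q^2f(\theta)=1$. If $k\leq-1$, they fail
on $q^2f(\theta)=-1$. Lemma~\ref{lem:W}(2) excludes both, so $k\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}(1)]
We construct sequences $u_0\sqsubseteq u_1\sqsubseteq\dots$ with $|u_k|=k$ and
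data sequences $\sigma_0\sqsubseteq\sigma_1\sqsubseteq\dots$ such that, with
$s_k=t_{u_k}$,
\begin{enumerate}[(i)]
\item $\sigma_k$ is consistent with $B_{s_k}$;
\item if $k>0$, no point of $\sigma_k$ is mapped to $f_{s_k}$;
\item $\gr(B_{s_k})\subseteq\Fg(\sigma_k)$.
\end{enumerate}
Lemma~\ref{lem:hide}(1) provides $\sigma_0$. Assume $u_k$ and $\sigma_k$ are
given. Call a child $c$ of $s_k$ \emph{close} if $f(c)>0$ for the image $f$ of
every positive point of $\sigma_k$, and $f(c)<0$ for the image of every negative
point. In this case $\sigma_k$ is consistent with both $A_c$ and $B_c$.

All but finitely many children are close. To see this, let $f$ be the image of a
point of $\sigma_k$. If $f(s_k)\neq0$, then $f$ has the required sign near $s_k$
by (i) and continuity. If $f(s_k)=0$, the point is negative. By (ii) and
Lemma~\ref{lem:planes}, $f$ is then a positive multiple of $f_{c'}$ for a child
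$c'$ of $s_k$, so $f(c)<0$ whenever $s_k<c<c'$. Now (F1) gives the claim.

Choose a close odd child $c=t_{u_kn}$. The set $F=\phi^{-1}(f_c)\times\{0\}$ is
finite because $f_c\in Y$. It is contained in $\Fg(\sigma_k)$ by (iii), because
$f_c(s_k)=0$. Lemma~\ref{lem:hide}(1) for $B_c$ and $F$ extends $\sigma_k$ to a
sequence $\sigma_{k+1}$ that satisfies (i)--(iii) with $u_{k+1}=u_kn$.
Conditions (i) and (ii) are decidable and (iii) is $\Pi^0_1$ in $h_M$. Hence a
suitable pair $(n,\sigma_{k+1})$ can be found by searching with the jump of
$h_M$, and we may assume that $u=\bigcup_ku_k$ is computable from this jump.

No $u_k$ is blocked. This is clear for $k=0$. Suppose $u_k$ is blocked with
$k>0$, and let $c$ be a close even child of $s_k$. It is critical, so $A_c$ and
$B_c$ give twins with difference $\phi^{-1}(f_c)$. The negative labels of these
points are forgettable by (iii). Both roots of $f_c$ are positive, so
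$f_c\in B_0$, and the positive labels lie in
$\Fg(\sigma_0)\subseteq\Fg(\sigma_k)$. This contradicts
Lemma~\ref{lem:hide}(2).

Consequently the tree of all $v\in T$ with $v(i)\leq u(i)$ for all $i<|v|$ is
infinite. It is finitely branching, so it has a path by K\"onig's lemma, and its
leftmost path is computable from the jump of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}(2)]
Call a node \emph{protected} if it is critical, or if it is $t_u$ with
$u(i)<g(i)$ for some $i<|u|$. This is decidable from $g$. Every protected node
$t$ is a child of some $t_u$, so $\phi^{-1}(f_t)$ is finite and nonempty.
Moreover,
\begin{equation}\label{eq:prot}
\text{an unprotected node has only finitely many protected children.}
\end{equation}
This needs to be checked only for nodes $t_u$. If $t_u$ is unprotected, then $u$
dominates the initial segment of $g$ of the same length and is not blocked. So
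the protected children of $t_u$ are the $t_{un}$ with $n<g(|u|)$.

We define a storing learner. Fix $x_0$ such that $\phi(x_0)$ is the constant
polynomial $1\in W$. The learner stores all data up to and including the first
datum about $x_0$. If $x_0$ is negative, it applies what follows with all labels
exchanged and complements its conjectures. As half-spaces are closed under
complement, we may assume that $(x_0,1)\in S$.

Fix an effective list of all half-spaces, without repetitions, in which $A_s$
precedes $B_s$ for every $s$. The learner conjectures the first half-space
consistent with $S$. Let $J(S)$ be the compact set of all real $\theta\in[0,1]$
such that $f(\theta)\geq0$ for the images $f$ of the positive points in $S$, and
$f(\theta)\leq0$ for the images of the negative ones. It is defined by finitely
many polynomial inequalities, so its emptiness is decidable. A datum
$(x,\lambda)$ is stored if
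\begin{enumerate}[(a)]
\item it contradicts the conjecture, or
\item the conjecture is not special and $J(S)\neq\varnothing$, or
\item $\lambda=0$ and $\phi(x)=f_t$ for a protected node $t$ such that $S$ is
consistent with $B_t$.
\end{enumerate}

Let $H$ be the target half-space. The position of the conjecture in the list
never decreases and never passes $H$. So the conjecture is eventually a fixed
half-space $H'$. By (a), all data presented from then on are consistent with
$H'$, and $(H\triangle H')\cap X_T$ is finite. Suppose $H'\neq H$. By
Lemma~\ref{lem:rigid}(1) and the order of the list, $H'=A_t$ and $H=B_t$ for a
critical node $t$. Then $S$ is always consistent with $B_t$, so a datum $(x,0)$
with $\phi(x)=f_t$ is stored when it appears. This datum contradicts $A_t$.
Hence $H'=H$.

It remains to show that $S$ stops growing. We consider the time from which the
conjecture is $H$, so that (a) no longer applies.

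Suppose $H$ is not special. If $J(S)$ never became empty, the decreasing compact
sets $J(S)$ would have a common point $\theta$. Also, by (b), all but finitely
many data in $\gr(H)$ would be stored. This contradicts
Lemma~\ref{lem:rigid}(2). Once $J(S)$ is empty, (b) does not apply. Neither does
(c), since consistency of $S$ with $B_t$ implies $t\in J(S)$.

Suppose $H$ is $A_s$ or $B_s$. Then only (c) can apply. Each protected node
accounts for finitely many data, so it suffices to show that (c) applies for
only finitely many $t$. If $f_t\notin H$, then $t=s$, or $t^-<s<t$, or $H=B_s$
and $t$ is a child of $s$. By (F3) only the last case needs attention. If $s$ is
unprotected, it is settled by \eqref{eq:prot}. If $s$ is protected, a datum
$(x,0)$ with $\phi(x)=f_s$ is stored when it appears, because $S$ is always
consistent with $B_s$. For every child $t$ of $s$ we have $f_s(t)>0$. So from
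this moment on, $S$ is inconsistent with $B_t$ for all children $t$ of $s$.
\end{proof}

\section{The Complexity of the Kernel Trick for Polynomial Maps}\label{sec:poly}

We start with the upper bound. The definition of learnability has two
quantifiers over functions, one for the learner and one for the informant. The
following lemma removes the second. The learner in its proof alternates between
open and locked states, like the one in \cite[Section~7]{KKS20}.

\begin{lemma}\label{lem:upper}
Iterative learnability of an indexable family $\CalL=\{L_i\mid i\in\N\}$ is a
$\Sigma^1_1$ property of its decision procedure.
\end{lemma}
\begin{proof}
Statements (1) and (2) of Lemma~\ref{lem:hide} are arithmetical in $M$. It
therefore suffices to show that $\CalL$ is iteratively learnable whenever some
$M$, successful or not, satisfies them for all $\sigma$. Below, $\Fg$ refers to
this $M$.

The new learner keeps a finite set $S$ of data and a sequence $\sigma$ of data
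from $S$, both initially empty. It is either \emph{open}, as at the start, or
\emph{locked} on an index $j$, in which case it conjectures $L_j$. When locked
on $j$, it ignores data in $\gr(L_j)$. In all other cases it adds the datum to
$S$ and looks for the least $j$ such that
\begin{itemize}
\item $S$ is consistent with $L_j$,
\item every $L_i$ with $i<j$ that is consistent with $S$ differs only finitely
from $L_j$, and
\item $\gr(L_j)\subseteq\Fg(\sigma\tau)$ for some finite sequence $\tau$ of data
from $S$.
\end{itemize}
If there is such a $j$, it locks on $j$ and replaces $\sigma$ by $\sigma\tau$.
If not, it is open. At all times, every datum presented so far lies in
$S\cup\Fg(\sigma)$.

Let $L=L_m$ be the target. Suppose the learner is locked on a twin $L_j$ of $L$.
By (2), some datum about $L\triangle L_j$ lies outside $\Fg(\sigma)$. It is then
not in $\gr(L_j)$, so it is in $\gr(L)$ and not in $S$. Thus
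\begin{equation}\label{eq:twinlock}
\text{during a lock on a twin of $L$ we have }
\gr(L)\not\subseteq S\cup\Fg(\sigma).
\end{equation}
In particular, a datum contradicting $L_j$ is still to come. The same holds if
$L\triangle L_j$ is infinite. So every lock on a wrong concept is left. As the
contradicting datum is stored, its index is never used again.

There are only finitely many locks. Indeed, a wrong lock with $j>m$ is on a twin
of $L$. After the first such lock, $\gr(L)\setminus\Fg(\sigma)$ is finite. Once
these finitely many data have been presented, \eqref{eq:twinlock} rules out
further locks on twins.

Finally, suppose the learner stays open from some time on. Then $\sigma$ is
fixed, and all data in $\gr(L)$ outside a finite set $F\subseteq\Fg(\sigma)$ get
stored. Eventually $S$ contains the data of the sequence $\tau$ given by (1),
and refutes every $L_i$ with $i<m$ that differs infinitely from $L$. Then $j=m$
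meets all three conditions, a contradiction. So the learner ends in a lock on
$L$.
\end{proof}

For the lower bound we will describe $X_T$ by a Diophantine equation. A
polynomial map is also defined on the non-solutions of this equation, and these
must not create twins of their own. Pell's equation lets us repeat each of their
values infinitely often without repeating the solutions.

\begin{lemma}\label{lem:pell}
Let $\nu(a,r,s)=(a+(a^2+1)r)^2-2(a^2+1)^2s^2$. Its only integer zero is
$(0,0,0)$. For fixed $a\in\Z$, every nonzero value of $\nu(a,\cdot,\cdot)$ on
$\Z^2$ is attained infinitely often.
\end{lemma}
\begin{proof}
With $m=a^2+1$, the number $\nu(a,r,s)$ is the norm of $\zeta=a+m(r+s\sqrt2)$.
It vanishes only if $\zeta=0$, which forces $a=r=s=0$ because $|a|<m$. The unit
$3+2\sqrt2$ has norm $1$, and some positive power $\eta$ of it equals $1$ in the
finite ring $\Z[\sqrt2]/(m)$. If $\zeta\neq0$, the numbers $\zeta\eta^j$ are
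distinct elements of $a+m\Z[\sqrt2]$ with the same norm.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $E(y,z)$ be an integer polynomial with an infinite set
$Z\subseteq\Z^3\times\Z^l$ of zeros, and let $\pi\colon Z\to\Z^3$ be the
projection. Define $\Phi\colon\Z^{l+5}\to\Z^4$ by
\[ \Phi(y,z,r,s)=\bigl(y,\ (1+|y|^2)\,\nu(E(y,z),r,s)^2\bigr). \]
Then from an iterative learner for either of $\CalC_\pi$ and $\CalC_\Phi$ one
can compute an iterative learner for the other.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pell}, the last feature vanishes exactly on
$Z\times\{(0,0)\}$, which we identify with $Z$. Let $Z'$ be the complement. The
restriction of $\CalC_\Phi$ to $Z$ is $\CalC_\pi$. On $Z'$ every value of $\Phi$
is attained infinitely often, so the restriction to $Z'$ has no twins. By
Lemmas~\ref{lem:enum} and~\ref{lem:parts}, a learner for $\CalC_\pi$ yields one
for $\CalC_\Phi$.

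Conversely, let $L\in\CalC_\pi$ be given by $w\cdot y\geq k$, and put
$C=|w_1|+|w_2|+|w_3|+|k|$. On $Z'$ the last feature $y_4$ is at least $1+|y|^2$.
Hence $w\cdot y+Cy_4\geq k$ defines $L\cup Z'$, which therefore lies in
$\CalC_\Phi$. Fix a computable bijection $\kappa\colon Z\to Z'$. On the datum
$(x,\lambda)$, feed first $(x,\lambda)$ and then $(\kappa(x),1)$ to the learner
for $\CalC_\Phi$, and interpret its hypothesis on $Z$. This is an iterative
learner, and it turns informants for $L$ into informants for $L\cup Z'$.
\end{proof}

We use two classical theorems. Let $T_e$ be the tree of all sequences whose
nonempty initial segments satisfy the $e$th primitive recursive predicate. By
results of Kleene, see \cite[Chapter~16]{Rog67}, the set of $e$ for which $T_e$
has a path is $\Sigma^1_1$-complete, and some $T_e$ has a path but no
hyperarithmetic path. By the Davis--Putnam--Robinson--Matiyasevich theorem
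\cite{Mat93}, every computably enumerable set of integer tuples is the
projection of the set of integer zeros of an integer polynomial.

\begin{theorem}\label{thm:main}
There are $n\in\N$ and a polynomial map $\Phi\colon\Z\times\Z^n\to\Z^4$ with
integer coefficients such that the feature maps $\Phi_e=\Phi(e,\cdot)$,
$e\in\N$, have the following properties.
\begin{enumerate}[(1)]
\item The set of $e$ for which $\CalC_{\Phi_e}$ is iteratively learnable is
$\Sigma^1_1$-complete. So is the set of all integer polynomial maps $\phi$ for
which $\CalC_\phi$ is iteratively learnable.
\item For some $e$, the class $\CalC_{\Phi_e}$ is iteratively learnable, but not
by any hyperarithmetic iterative learner.
\item The set of $e$ with $\CalC_{\Phi_e}\in\ItInfEx$ is $\Sigma^0_3$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
A vector $y$ lies in $Y$ exactly if there are integers $p,q,a,b,b'$ with
\[ pb-aq=1,\quad 0<p<q,\quad 0<b<q,\quad b=2b'+1,\quad y=(qb,\,-qa-pb,\,pa). \]
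These integers are unique, as $p/q$ is the larger root of $y$. Express each
inequality $i<j$ by writing $j-i-1$ as a sum of four squares, and add the
squares of all equations. This gives a polynomial $E_1(y,v)$ that has a finite
positive number of zeros $v$ for $y\in Y$, and none for $y\notin Y$.

The relation $y\in X_{T_e}\setminus Y$ is decidable in $(e,y)$. So there is a
polynomial $E_2$ such that it holds exactly if $E_2(e,y,z)=0$ for some integer
tuple $z$. Put
\[ E(e,y,v,z)=\bigl(E_1(y,v)^2+|z|^2\bigr)\cdot E_2(e,y,z). \]
For fixed $e$, the projection $\pi_e$ from the zeros of $E$ to $y$ has image
$X_{T_e}$. Over $y\in Y$ the second factor has no zero, so $\pi_e^{-1}(y)$ is
finite. Hence Theorem~\ref{thm:grid} applies to $\pi_e$. Let $\Phi_e$ be the map
of Lemma~\ref{lem:transfer} for $E(e,\cdot)$, which is polynomial also in $e$.
Then every path of $T_e$ computes an iterative learner for $\CalC_{\Phi_e}$, and
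the double jump of every such learner computes a path of $T_e$.

Together with Lemma~\ref{lem:upper} this proves (1). It proves (2) because the
hyperarithmetic functions are closed under the jump. For (3), write a
$\Sigma^0_3$ set as $\{m\mid\exists a\,\forall i\,\exists b\;R(m,a,i,b)\}$ with
$R$ primitive recursive. From $m$ we can compute an $e$ such that the nonempty
members of $T_e$ are the sequences $(a,b_0,\dots,b_{j-1})$ with $R(m,a,i,b_i)$
for all $i<j$. This tree has a computable path if $m$ is in the set, and no path
otherwise.
\end{proof}

Finally, the Boolean mapping of \cite[Section~3]{KKS20} carries the result over
to learning from \emph{text}, that is, from positive data only. In particular,
Angluin's condition has no arithmetical counterpart for iterative learners of
unrestricted computational power.

\begin{corollary}
Iterative learnability of indexable families from text is $\Sigma^1_1$-hard.
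There is an indexable family that is iteratively learnable from text, but not by
any hyperarithmetic iterative learner.
\end{corollary}
\begin{proof}
Code data as natural numbers and consider the indexable family
$\{\gr(L)\mid L\in\CalC_{\Phi_e}\}$. Up to pause symbols, which a learner can
ignore, the texts for $\gr(L)$ are the informants for $L$. So
Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
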